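# Optimal Regret for Cooperative Multi-Agent Control with Privately Known Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In many multi-agent systems, each agent knows part of the model and no agent knows all of it. We determine the cost of this division of knowledge in linear-quadratic (LQ) control. The agents observe the state, but they have no communication links and do not see each other's actions. Adaptive controllers are known to reach the optimal average cost in such problems, and single-agent learning gives $\tilde O(\sqrt T)$ regret over a horizon $T$. We show that the minimax regret is of order $\log T$, unless every agent can already compute its own part of the optimal gain. When each agent knows and actuates its own subsystem, and a rank condition holds, we also find the exact leading constant. It is a sum of generalized eigenvalues computed from the Riccati equation. The lower bound covers all nonlinear and randomized policies. In the matching algorithm, the agents run identical copies of an auxiliary single-agent learner, and each agent adds a correction proportional to the part of the learner's error that it knows. The algorithm is deterministic and needs no initial stabilizing controller.

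## 1 Introduction

Vehicle platoons, power networks and human-robot teams are operated by several decision makers with a common objective. Knowledge of the model is often divided among them. A truck knows its own mass but not that of the truck ahead. A person knows her preferences, while the robot helping her does not. The optimal action of each agent, however, generally depends on the whole model.

Langbort and Delvenne (2010) introduced this problem, now called control design with limited model information. They and Farokhi et al. (2013) showed that static controllers designed from local models lose a constant factor in the worst case. Farokhi and Johansson (2015) showed that adaptive controllers remove this loss in the long-run average. To our knowledge, the optimal growth rate of the cumulative loss, or regret, has remained open. The agents could ignore their private knowledge and run a common single-agent algorithm, but this costs $\sqrt T$ in general (Simchowitz and Foster, 2020).

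The difficulty in doing better is that an action has three roles. It controls the plant, it compensates for the mistakes of less informed agents, and it tells those agents about the model. An optimal policy must balance all three.

Our starting point is an idea of Asghari, Ouyang and Nayyar (2020). In their algorithm, all agents run the same single-agent learner on common information. An agent with a private state then adds a linear correction based on the error of the common estimate of that state. We apply this construction to private *parameters*. The correction now moves the state that the learner observes, so it also determines how fast the agents learn. Optimizing it defines a constant $\Gamma$. We prove the following.

1. If each agent knows and actuates its own subsystem, then near any regular parameter every policy has worst-case regret at least $(\Gamma-o(1))\log T$ (Theorem 1).
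2. For any smooth parametrization, a deterministic algorithm has regret at most $(\Gamma+o(1))\log T$ (Theorem 2). This gives the exact minimax regret in the first setting (Corollary 1).
3. Without the structural and regularity conditions, either no learning is needed or the minimax regret is of order $\log T$ (Theorem 3).

**Related work.** For a single agent, $\tilde O(\sqrt T)$ regret is achievable and optimal in general (Abbasi-Yadkori and Szepesvári, 2011; Simchowitz and Foster, 2020). Logarithmic or polylogarithmic regret is possible under extra conditions, such as a known input matrix (Cassel et al., 2020; Jedra and Proutiere, 2022). Liu (2026) identifies the boundary between the two rates for affine families. Exact logarithmic constants in adaptive control go back to Lai (1986). Our upper bound needs no identifiability condition.

The closest algorithm is that of Chen and Gündüz (2026). There, a leader conveys a target state to a follower by sending the follower's estimation error through a known plant. This is the feedback coding idea of Elias (1956) and Schalkwijk and Kailath (1966), which we also use. Chen and Gündüz optimize the power of their scheme and compare it with explicit communication. We allow several informed agents and private dynamics, and prove optimality among all policies. Han et al. (2026) study how many bits LQ learning needs over an explicit link. Hadfield-Menell et al. (2016) observed that an informed agent should not simply act as an expert, and Ananthakrishnan et al. (2026) give regret bounds for repeated assistance games.

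Our lower bound builds on the counting of $\frac12\log T$ nats per parameter (Rissanen, 1984) and on capacity per unit cost (Verdú, 1990). Our initialization uses rare high-energy retransmissions, as in Gallager and Nakiboğlu (2010).

**Notation.** Superscripts index agents. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $|v|_W^2=v^\top Wv$. The standard basis vectors are $\iota_j$, $\mathbf{vec}$ stacks its arguments, and $\partial_v$ is the derivative with respect to the parameter in direction $v$. Logarithms are natural.

## 2 Problem Formulation

There are $N$ agents. Agent $i$ knows a parameter $\theta^i$ in a compact box $\Theta^i\subset\mathbb R^{k_i}$ with nonempty interior. We allow $k_i=0$, and call the agent *informed* if $k_i>0$. Let $\theta=\mathbf{vec}(\theta^1,\dots,\theta^N)\in\Theta=\prod_i\Theta^i\subset\mathbb R^k$, with $k\ge1$. The dynamics and cost are

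$$x_{t+1}=A(\theta)x_t+B(\theta)u_t+w_t,\qquad c_t=x_t^\top Q(\theta)x_t+u_t^\top R(\theta)u_t.\tag{1}$$

Here $x_t\in\mathbb R^n$, $x_0=0$, and the $w_t$ are i.i.d. $\mathcal N(0,I)$. The joint action is $u_t=\mathbf{vec}(u_t^1,\dots,u_t^N)=\sum_iE_iu_t^i\in\mathbb R^m$, where $E_i$ embeds the action of agent $i$. All agents know $\Theta$, the functions $A,B,Q,R$, and the horizon.

**Assumption 1.** The functions $A,B,Q,R$ are $C^2$ on a neighborhood of $\Theta$. At every $\theta\in\Theta$, the matrices $Q$ and $R$ are positive definite, $(A,B)$ is stabilizable, and $BE_i\ne0$ for each informed agent $i$.

For the exact lower bound we use the following structure.

**Assumption 2 (local models).** The state splits as $x=\mathbf{vec}(x^1,\dots,x^N)$, where some blocks may be empty. The $i$-th block rows $A^i$ and $B^i$ depend only on $\theta^i$, and $B^iE_l=0$ for every informed agent $l\ne i$.

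This permits arbitrary coupling through $A$ and arbitrary dependence of the cost on $\theta$. It always holds when only one agent is informed, since that agent's block can be the whole state.

### 2.1 The optimal problem with a commonly known model

Let $P$ be the stabilizing solution of the Riccati equation for $(A,B,Q,R)$, and put

$$M=R+B^\top PB,\quad K=-M^{-1}B^\top PA,\quad L=A+BK,\quad \Sigma=\sum_{t\ge0}L^t(L^t)^\top .$$

If all agents know $\theta$, then $u_t=Kx_t$ is optimal, with average cost $J=\operatorname{tr}P$. We write $K^i$ for the rows of $K$ belonging to agent $i$ and $K^{-i}$ for the remaining rows.

By the implicit function theorem, these matrices are analytic in $(A,B,Q,R)$, and hence $C^2$ in $\theta$. Put $e_t=u_t-Kx_t$. For any initial state and any policy of finite expected cost, completing the square gives

$$\mathbb E\sum_{t<T}c_t-TJ=\sum_{t<T}\mathbb E|e_t|_M^2+|x_0|_P^2-\mathbb E|x_T|_P^2.\tag{2}$$

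### 2.2 The multi-agent learning problem

A policy $\pi$ consists of measurable maps $u_t^i=\pi_t^i(\theta^i,x_{0:t},\omega)$. The shared seed $\omega$ is independent of the noise and the parameter. The agents observe neither the costs nor each other's actions. For $\mathcal U\subseteq\Theta$, define

$$\operatorname{Reg}(T,\pi,\theta)=\mathbb E_\theta^\pi\sum_{t<T}c_t-TJ(\theta),\qquad \operatorname{Reg}^*(T,\mathcal U)=\inf_\pi\sup_{\theta\in\mathcal U}\operatorname{Reg}(T,\pi,\theta).$$

## 3 An Auxiliary Single-Agent Estimation Problem

Consider a learner that sees only the states and keeps an estimate $\hat\theta$. Every agent can run a copy of it, so agent $i$ knows the $i$-th block of the error $d=\theta-\hat\theta$.

Let $\xi_t=\sqrt k\,\iota_{1+(t\bmod k)}\in\mathbb R^k$ be a periodic carrier. Put $\zeta_t=\mathbf{vec}(x_t,\xi_t)$ and $\bar\Sigma=\mathbf{diag}(\Sigma,I_k)$. A *design* is a list $G_1,\dots,G_k\in\mathbb R^{m\times(n+k)}$ in which $G_j$ vanishes outside the rows of the agent who knows coordinate $j$. The agents can then implement

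$$u_t=K(\hat\theta)x_t+\sum_{j=1}^k[\theta-\hat\theta]_j\,G_j\zeta_t.\tag{3}$$

For $v\in\mathbb R^k$ and $G\in\mathbb R^{m\times(n+k)}$, define

$$\Phi(v,G)=[\,\partial_vA+(\partial_vB)K,\ 0\,]+BG,\qquad \Psi(v,G)=G-[\,\partial_vK,\ 0\,].$$

Write $\Phi_j=\Phi(\iota_j,G_j)$ and $\Psi_j=\Psi(\iota_j,G_j)$. To first order in $d$, the law (3) gives

$$x_{t+1}-L(\hat\theta)x_t\approx\sum_j[d]_j\Phi_j\zeta_t+w_t,\qquad e_t\approx\sum_j[d]_j\Psi_j\zeta_t.\tag{4}$$

The learner thus faces a linear regression whose regressors are chosen by the design. We measure information and loss by the quadratic forms

$$\mathcal I(v,G)=\operatorname{tr}(\Phi\bar\Sigma\Phi^\top),\qquad \mathcal H(v,G)=\operatorname{tr}(M\Psi\bar\Sigma\Psi^\top).$$

Let $\mathbf F$ and $\mathbf H$ be the $k\times k$ Gram matrices of the pairs $(\iota_j,G_j)$ under $\mathcal I$ and $\mathcal H$. An error covariance of $\mathbf F^{-1}/t$ would cost $\operatorname{tr}(\mathbf F^{-1}\mathbf H)/t$ at time $t$. This motivates the definition

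$$\Gamma(\theta)=\inf\{\operatorname{tr}(\mathbf F^{-1}\mathbf H):\text{ designs with }\mathbf F\succ0\}.\tag{5}$$

For an informed agent $i$, let $\mathcal Y^i$ be the space of pairs $(v,G)$ with $v$ supported on its parameters and $G$ supported on its rows. Call $\theta$ *regular* if $\mathcal H+\mathcal I$ is positive definite on every $\mathcal Y^i$. Now $\mathcal H=0$ means $G=[\partial_vK,0]$, and in that case $\Phi=[\partial_vL,0]$. So regularity is the rank condition

$$v\mapsto(\partial_vL,\ \partial_vK^{-i})\ \text{ is injective on block }i,\text{ for each informed }i.\tag{6}$$

At a regular point, let $0\le\nu_1^i\le\nu_2^i\le\dots\le1$ be the eigenvalues of $\mathcal H$ relative to $\mathcal H+\mathcal I$ on $\mathcal Y^i$. Then $\lambda_j^i=\nu_j^i/(1-\nu_j^i)\in[0,\infty]$ are the generalized eigenvalues of $\mathcal H$ relative to $\mathcal I$. At any point, define also

$$\gamma^i=\min\{|E_ia|_M^2:\ |BE_ia|=1\}>0 .$$

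This is the smallest loss at which agent $i$ can add one unit of signal energy to the state.

**Lemma 1.** *Suppose Assumption 1 holds.*

*(a) $\Gamma$ is upper semicontinuous, and $\Gamma\le\sum_ik_i\gamma^i$.*

*(b) Suppose Assumption 2 also holds. On the set of regular points, $\lambda_{k_i}^i\le\gamma^i$, the function $\Gamma$ is continuous, and*

$$\Gamma=\sum_i\sum_{j=1}^{k_i}\lambda_j^i .$$

Regularity is generic in the classical setting where the agents know rows of $A$.

**Lemma 2.** *Suppose $B,Q,R$ are constant, the coordinates of $\theta$ are distinct entries of $A$, and the other entries of $A$ are zero. Then almost every $\theta\in\Theta$ is regular.*

## 4 Main Results

Assumption 1 is in force from now on.

### 4.1 A lower bound for all policies

**Theorem 1.** *Suppose Assumption 2 holds, and let $\theta_0$ be a regular interior point of $\Theta$. For every neighborhood $\mathcal U\subseteq\Theta$ of $\theta_0$,*

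$$\liminf_{T\to\infty}\frac{\operatorname{Reg}^*(T,\mathcal U)}{\log T}\ge\Gamma(\theta_0).$$

The definition of $\Gamma$ involves only the linear laws (3). Theorem 1 says that coding, randomization and state-dependent timing of signals cannot improve on them.

### 4.2 An algorithm attaining the bound

The algorithm has two parts. `LOCATE` makes a small set containing $\theta$ known to all agents. `TRACK` then runs the auxiliary learner on that set.

**Algorithm 1: `TRACK`** (run by each agent)

*Input:* a center $\theta_0$, a radius $\epsilon$, a number $\delta\in(0,1/2]$, and a design with $\mathbf F\succ0$. The matrices $\Phi_j,\mathbf F,\mathbf H$ are evaluated at $\theta_0$.

Set $\mathcal B=\{\theta'\in\Theta:|\theta'-\theta_0|\le\epsilon\}$, $W=\mathbf H+\delta I$, $\hat\theta_0=\theta_0$ and $t_0=0$. For $s=0,1,\dots$:

1. Set $r_s=\lfloor\delta t_s\rfloor+1$ and $t_{s+1}=t_s+r_s$.
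2. For $t_s\le t<t_{s+1}$, execute your rows of (3) with $\hat\theta=\hat\theta_s$.
3. Compute $[z_s]_j=\sum_{t=t_s}^{t_{s+1}-1}\langle\Phi_j\zeta_t,\ x_{t+1}-L(\hat\theta_s)x_t\rangle$ for $j\le k$.
4. Let $\hat\theta_{s+1}$ be the projection of $\hat\theta_s+t_{s+1}^{-1}\mathbf F^{-1}z_s$ onto $\mathcal B$ in the norm $|\cdot|_W$.

For the other part, let $\alpha=\max_\Theta\|A\|$. Let $\beta>0$ be a lower bound on the length of the longest column of $B(\theta)E_i$, valid for all $\theta\in\Theta$ and all informed $i$.

**Algorithm 2: `LOCATE`** (run by each agent)

*Input:* a finite partition of each $\Theta^i$ into cells with binary labels.

Keep a register holding one label for each informed agent, initially all zeros. Make three passes, with thresholds $h_1=(\log T)^{1/4}$, $h_2=\log T$ and $h_3=T$. Pass $p$ spends one time step on each triple consisting of an informed agent, a bit of its label, and one of its input coordinates. In that step:

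1. If this register bit is currently wrong, its owner sets this input coordinate to $(2\alpha|x_t|+3h_p)/\beta$. All other inputs are zero.
2. Every agent flips the bit if $|x_{t+1}|>\alpha|x_t|+h_p$.

The register is a function of the states. All copies therefore agree, and each agent knows which of its own bits are wrong.

**Theorem 2.** *There are deterministic policies $\pi_T$, each consisting of `LOCATE` followed by `TRACK`, such that for every nonempty compact $\mathcal U\subseteq\Theta$,*

$$\limsup_{T\to\infty}\ \sup_{\theta\in\mathcal U}\frac{\operatorname{Reg}(T,\pi_T,\theta)}{\log T}\le\max_{\mathcal U}\Gamma .$$

The policies do not depend on $\mathcal U$. The plant may be unstable, and no single gain needs to stabilize all the models in $\Theta$. Theorems 1 and 2 and Lemma 1(b) give the exact rate.

**Corollary 1.** *Suppose Assumption 2 holds. Let $\mathcal U\subseteq\Theta$ be a closed ball or box with nonempty interior, all of whose points are regular. Then*

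$$\operatorname{Reg}^*(T,\mathcal U)=\Big(\max_{\theta\in\mathcal U}\sum_i\sum_{j\le k_i}\lambda_j^i(\theta)+o(1)\Big)\log T .$$

### 4.3 Extension to general plants and overlapping knowledge

The order of the regret can be determined without Assumption 2 or regularity. In this subsection, agent $i$ may know any fixed set of coordinates of $\theta$ in addition to $\theta^i$.

**Theorem 3.** *If each $K^i$ depends only on coordinates known to agent $i$, then $\operatorname{Reg}^*(T,\Theta)\le0$. Otherwise, there are constants $0<c<C$ such that $c\log T\le\operatorname{Reg}^*(T,\Theta)\le C\log T$ for all large $T$.*

*Proof.* In the first case the agents play $u_t=Kx_t$, and (2) applies. In the second case the upper bound follows from Theorem 2.

For the lower bound, choose an agent $l$, a coordinate $j$ unknown to it, and an interior point with $\partial_{\iota_j}K^l\ne0$. Restrict $\theta$ to a segment through this point in direction $\iota_j$. Merge all agents other than $l$ into one agent, who knows coordinate $j$. These changes cannot increase the minimax regret.

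The new problem has one informed agent, so Assumption 2 holds. Since $\partial_{\iota_j}K^l\neq0$, the form $\mathcal H$ is positive definite on that agent's space. The point is therefore regular, with $\Gamma=\lambda_1>0$. Apply Theorem 1. ∎

## 5 Key Steps in the Proof of Theorem 1

Fix a small $\eta\in(0,1)$, and put $c_j^i=(1-\eta)\lambda_j^i(\theta_0)$ for $1\le j\le k_i$. Then $c_j^i<\gamma^i(\theta_0)$. Derivatives, and matrices with subscript $0$, are evaluated at $\theta_0$. The lemmas of this section are proved in Appendix C.

### Step 1: Choosing a prior

For $v$ in block $i$ and $x\in\mathbb R^n$, let

$$q_j^i(v,x)=\min_g\Big\{|E_ig-(\partial_vK)x|_{M_0}^2-c_j^i\big|(\partial_vA+(\partial_vB)K_0)x+B_0E_ig\big|^2\Big\}.\tag{7}$$

Since $c_j^i<\gamma^i$, the expression is strictly convex in $g$. Its minimizer is $G(v)x$, with $G(v)$ linear in $v$. Hence $q_j^i(v,x)=\mathfrak q_j^i(vv^\top,xx^\top)$ for a bilinear form $\mathfrak q_j^i$.

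**Lemma 3.** *Block $i$ has an orthonormal basis $v_1^i,\dots,v_{k_i}^i$ such that, for each $j$,*

$$\mathfrak q_j^i(vv^\top,\Sigma_0)\ge-\eta|v|^2\quad\text{for all }v\in\operatorname{span}(v_j^i,\dots,v_{k_i}^i).$$

Draw $\theta=\theta_0+\sum_{i,j}\vartheta_j^iv_j^i$, where the $\vartheta_j^i$ are independent and uniform on $[-\epsilon,\epsilon]$. For small $\epsilon$, this prior is supported in $\mathcal U$. Expectations now include the prior.

Consider any policy with finite expected cost, and let $T\ge3$. Put

$$S=\sum_{t<T}\mathbb E|e_t|_{M(\theta)}^2,\qquad Z=S+\log T .$$

Constants $C_0$ depend only on the model and $\theta_0$. Constants $C$ may also depend on $\eta$, and $C_\epsilon$ may also depend on $\epsilon$. None depends on $T$ or the policy.

Let $\mathcal F_t=\sigma(\omega,x_{0:t})$ and $\mu_t=A(\theta)x_t+B(\theta)u_t$. By Assumption 2, the block $\mu_t^i$ is determined by $\mathcal F_t$ and $\theta^i$. The likelihood of $x_{1:t}$ is therefore a product of one factor for each $\theta^i$. It follows that

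$$\theta^1,\dots,\theta^N\text{ are independent given }\mathcal F_t.\tag{8}$$

Write $\tilde\theta_t=\theta-\mathbb E[\theta\mid\mathcal F_t]$.

**Lemma 4.** *For small $\epsilon$,*

$$U:=\sum_{t<T}\mathbb E|\tilde\theta_t|^2\le C_0Z,\qquad \mathbb E|\tilde\theta_T|^2\le \frac{C_0(1+S)}{T}.$$

### Step 2: Showing the connection between loss and signal energy

Define the operators

$$D_{t,j}^i=\mathbb E[\,\cdot\mid\mathcal F_t,\vartheta_{1:j}^i]-\mathbb E[\,\cdot\mid\mathcal F_t,\vartheta_{1:j-1}^i],$$

and the signal energies $\mathcal E_j^i=\sum_{t<T}\mathbb E|D_{t,j}^i\mu_t|^2$.

**Lemma 5.** *For small $\epsilon$, $\ S\ge\sum_{i,j}c_j^i\mathcal E_j^i-\eta U-C\epsilon Z$.*

### Step 3: Using information to bound the signal energy

Let $\mathsf I$ denote mutual information. By the chain rule,

$$\mathsf I(\vartheta_{j:k_i}^i;x_{1:T}\mid\omega,\vartheta_{1:j-1}^i)=\sum_{t<T}\mathsf I(\theta^i;x_{t+1}\mid\mathcal F_t,\vartheta_{1:j-1}^i).\tag{9}$$

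Under the conditioning on the right, (8) makes $(\theta^i,x_{t+1}^i)$ independent of the other blocks of $x_{t+1}$. Also, $x_{t+1}^i=\mu_t^i+w_t^i$. The information through a unit-variance Gaussian channel is at most half the input variance. So the $t$-th term is at most

$$\tfrac12\mathbb E\big|\mu_t^i-\mathbb E[\mu_t^i\mid\mathcal F_t,\vartheta_{1:j-1}^i]\big|^2=\tfrac12\sum_{l\ge j}\mathbb E|D_{t,l}^i\mu_t|^2.$$

Each $\vartheta_l^i$ has differential entropy $\log(2\epsilon)$. Its entropy given $\mathcal F_T$ is at most $\frac12\log(2\pi e\,\mathbb E|\tilde\theta_T|^2)$. Using this and Lemma 4 on the left side of (9), we obtain

$$\sum_{l\ge j}\mathcal E_l^i\ge(k_i-j+1)\Lambda,\qquad \Lambda=\log T-\log(1+S)-C_\epsilon .$$

Multiply by $c_j^i-c_{j-1}^i\ge0$, where $c_0^i=0$, and sum over $j$ and $i$. This gives

$$\sum_{i,j}c_j^i\mathcal E_j^i\ge\Lambda\sum_{i,j}c_j^i=(1-\eta)\Gamma(\theta_0)\Lambda .$$

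Now fix $\epsilon$ with $C\epsilon\le\eta$. Lemmas 4 and 5 yield

$$S\ge(1-\eta)\Gamma(\theta_0)\big(\log T-\log(1+S)-C_\epsilon\big)-(C_0+1)\eta\,(S+\log T).$$

After enlarging $C_0$, it follows that $S\ge(\Gamma(\theta_0)-C_0\eta)\log T$ for all large $T$, uniformly over policies.

### Step 4: Passing from loss to regret

Let $P_\ell$ be the $\ell$-step Riccati iterate started from zero. It increases to $P$, uniformly on $\Theta$ by Dini's theorem. Choose $\ell$ with $P_\ell\succeq P-\eta I$.

In a problem of horizon $T+\ell$, the last $\ell$ steps cost at least $\mathbb E|x_T|_{P_\ell}^2$. Since $x_{t+1}=Lx_t+Be_t+w_t$, we also have $\mathbb E|x_T|^2\le C_0(1+S)$. By (2), the regret averaged over the prior is at least

$$S-\eta\,\mathbb E|x_T|^2-\ell\max_\Theta J\ \ge\ (1-C_0\eta)S-C .$$

Divide by $\log T$, let $T\to\infty$, and then let $\eta\to0$. This proves Theorem 1. ∎

## 6 Examples

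**One informed agent and its helpers.** Let $N\ge2$, $a\ne0$, and

$$x_{t+1}=ax_t+\sum_iu_t^i+w_t,\qquad c_t=\theta x_t^2+\sum_i(u_t^i)^2 .$$

Only agent 1 knows $\theta$, which lies in a compact interval of positive numbers. Each entry of $K$ equals $-aP/(1+NP)$, which has nonzero derivative in $\theta$. So every point is regular. Let $s$ be the common entry of $\partial_vK$, and let $G=E_1[g,h]$. Then

$$\mathcal I=\Sigma g^2+h^2,\qquad \mathcal H=\Sigma\big[(g-s)^2+(N-1)s^2+P(g-Ns)^2\big]+(1+P)h^2 .$$

The ratio $\mathcal H/\mathcal I$ is smallest when $h=0$ and $g=Ns$. Corollary 1 gives

$$\operatorname{Reg}^*(T,\Theta)=\Big(1-\frac1N+o(1)\Big)\log T,$$

whatever $a$ and the interval are. In the optimal design, agent 1 makes up the entire shortfall of the others, and they learn by watching the result.

Two natural designs are worse. A strong separate carrier has ratio $1+P$ in the limit. If agent 1 simply plays its own part of the optimal controller, so that $g=s$ and $h=0$, the ratio is $N-1+P(N-1)^2$. Both are unbounded as $P$ grows.

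**Two systems coupled through the cost.** Take $A=\mathbf{diag}(\theta^1,\theta^2)$ and $B=R=I$. Let $Q$ have diagonal entries $q$ and off-diagonal entries $r$, with $|r|<q$. At $\theta=0$ we have $\Sigma=I$, $M=I+Q$ and $\partial_vK=(M^{-1}-I)\partial_vA$.

For agent 1, let $g$ be the entry of $G$ multiplying $x^1$, let $h$ collect its other entries, and put $y=v+g$. Then

$$\mathcal I=y^2+|h|^2,\qquad \mathcal H=M_{11}(y^2+|h|^2)-2yv+(M^{-1})_{11}v^2 .$$

Minimizing over $v$ gives $\lambda_1^1=r^2/(1+q)$. By symmetry, $\Gamma(0)=2r^2/(1+q)$. This vanishes with the coupling, whereas strong separate carriers cost $2(1+q)$.

## 7 Conclusion

When every parameter of an LQ problem is known to some agent who can affect the plant, the cost of not sharing the model is at most logarithmic in the horizon. For local models at regular parameters, a common learner with linear private corrections attains the best possible constant.

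Our results are asymptotic, and the lower-order terms can be large in high dimension. Without Assumption 2 or regularity, we determine the order of the regret but not its constant. The constant also remains open when some parameters are known to no agent.

# Appendix

**Outline.** Appendix A gives a preliminary estimate. Appendix B proves Lemmas 1 and 2. Appendix C proves the lemmas used for Theorem 1. Appendix D proves Theorem 2.

## A Preliminaries

Since $L^\top PL\preceq P-Q$, the matrix $L$ is a strict contraction in the norm $|\cdot|_P$. By compactness, $\|L(\theta)^t\|\le C\rho^t$ on $\Theta$ for some $\rho<1$. Let $\mathcal G_t=\sigma(\theta,\omega,w_{0:t-1})$, which contains $\mathcal F_t$.

**Lemma 6.** *Let $\bar x_0=0$ and $\bar x_{t+1}=L\bar x_t+w_t$. Put*

$$X_t=\bar x_t\bar x_t^\top-\Sigma,\qquad Y_t=\sum_{s\ge0}L^sX_t(L^s)^\top,\qquad \bar\zeta_t=\mathbf{vec}(\bar x_t,\xi_t).$$

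*Uniformly in $\theta$, in $a\ge0$, in $r\ge1$, and in the phase of the carrier,*

$$X_t=Y_t-\mathbb E[Y_{t+1}\mid\mathcal G_t],\qquad \mathbb E\|Y_t\|^2\le C,\qquad \mathbb E\Big\|\sum_{t=a}^{a+r-1}(\bar\zeta_t\bar\zeta_t^\top-\bar\Sigma)\Big\|^2\le Cr .$$

*Proof.* The first claim follows from $\mathbb E[X_{t+1}\mid\mathcal G_t]=LX_tL^\top$. The second holds because $\bar x_t$ has bounded fourth moments.

For the third, consider the blocks separately. The sum of the $X_t$ consists of two boundary terms and $r$ martingale differences of bounded variance. The sum of $\bar x_t\xi_t^\top$ has second moment at most $C\sum_{t,t'}\rho^{|t-t'|}\le Cr$. The sum of $\xi_t\xi_t^\top-I$ is bounded, since it vanishes over each period. ∎

## B Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** (a) For a fixed design, $\operatorname{tr}(\mathbf F^{-1}\mathbf H)$ is continuous on the open set where $\mathbf F\succ0$. Set it to $+\infty$ elsewhere. An infimum of such functions is upper semicontinuous.

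Let $a^i$ attain $\gamma^i$. For a coordinate $j$ of agent $i$, put $\bar G_j=E_ia^i[0,\iota_j^\top]$. For the design $G_j=s\bar G_j$, as $s\to\infty$, the matrix $s^{-2}\mathbf F$ tends to $I$. The matrix $s^{-2}\mathbf H$ tends to a diagonal matrix in which $\gamma^i$ appears $k_i$ times. This proves the bound.

(b) We have $\mathcal H=\gamma^i\mathcal I$ on the $k_i$-dimensional subspace of $\mathcal Y^i$ spanned by the pairs $(0,\bar G_j)$. The min-max principle gives $\lambda_{k_i}^i\le\gamma^i$.

Under Assumption 2, $\Phi$ maps $\mathcal Y^i$ to matrices supported on block row $i$. Hence $\mathbf F$ is block diagonal, and

$$\operatorname{tr}(\mathbf F^{-1}\mathbf H)=\sum_i\operatorname{tr}(\mathbf F_{ii}^{-1}\mathbf H_{ii}).$$

The $i$-th term is the sum of the generalized eigenvalues of $(\mathcal H,\mathcal I)$ restricted to the span of agent $i$'s pairs $(\iota_j,G_j)$. By eigenvalue interlacing, it is at least $\sum_{j\le k_i}\lambda_j^i$.

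These spans are exactly the graphs of linear maps $v\mapsto G$. Such graphs are dense among the $k_i$-dimensional subspaces of $\mathcal Y^i$. They therefore approximate the span of the first $k_i$ eigenvectors, on which $\mathcal I$ is positive definite. This proves the formula. Continuity follows because the $\nu_j^i$ are continuous and $\nu_{k_i}^i<1$. ∎

**Proof of Lemma 2.** The set of $\theta\in\mathbb R^k$ for which $(A(\theta),B)$ is stabilizable is open. It is star-shaped about $0$, because $sA+B(sK)=sL$ is stable for $s\in[0,1]$. The Gram determinant of the map $v\mapsto\partial_vL$ is analytic on this set.

We have $L=(I+BR^{-1}B^\top P)^{-1}A$. At $\theta=0$ this gives $\partial_vL=(I+BR^{-1}B^\top Q)^{-1}\partial_vA$, which is injective in $v$. The determinant is thus not identically zero, so it vanishes only on a null set. Elsewhere, (6) holds. ∎

## C Proofs of Lemmas 3, 4 and 5

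We use the notation of Section 5. Let $\bar x_t$ be the process of Lemma 6, driven by the true parameter and the true noise. Put $b_t=|x_t-\bar x_t|^2+|e_t|^2$. Since $x_t-\bar x_t=\sum_{s<t}L^{t-1-s}Be_s$,

$$\sum_{t<T}\mathbb Eb_t\le C_0S.\tag{10}$$

### C.1 Proof of Lemma 3

Drop the index $i$, and put $p_j(v)=\mathfrak q_j(vv^\top,\Sigma_0)+\eta|v|^2$. The value $\mathfrak q_j(vv^\top,\Sigma_0)$ is the mean of (7) over $x\sim\mathcal N(0,\Sigma_0)$. Since the $c_j$ are nondecreasing, $p_1\ge p_2\ge\cdots$. Using the minimizer in (7), we also have

$$\mathfrak q_j(vv^\top,\Sigma_0)=(\mathcal H-c_j\mathcal I)\big(v,[E_iG(v),0]\big).$$

As $c_j\le\lambda_j$, the form $\mathcal H-c_j\mathcal I$ has at most $j-1$ negative eigenvalues. Therefore $p_j$ cannot be nonpositive on a subspace of dimension $j$.

Choose $v_{k_i},\dots,v_1$ in this order. Suppose $p_{j+1}$ is positive definite on $V=\operatorname{span}(v_{j+1},\dots,v_{k_i})$, starting from $V=\{0\}$. Then so is $p_j$. The $p_j$-orthogonal complement of $V$ has dimension $j$ and meets $V$ only at zero. It contains a vector $v_j$ with $p_j(v_j)>0$, and $p_j$ is positive definite on the enlarged span.

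Finally, orthonormalize the vectors in the same order, which preserves these spans. ∎

### C.2 Proof of Lemma 4

Fix an informed agent $i$, and let $\Xi(\theta)=\mathbf{vec}(\Sigma,L\Sigma,K^{-i}\Sigma)$. By (6) and $\Sigma\succ0$, the derivative of $\Xi$ at $\theta_0$ is injective on block $i$. So whenever $\theta,\theta'$ lie in a small fixed ball about $\theta_0$ and differ only in block $i$,

$$|\theta-\theta'|\le C_0\|\Xi(\theta)-\Xi(\theta')\|.\tag{11}$$

For $2\le t\le T$, let $\hat\Xi$ be the average of $\mathbf{vec}(x_s,x_{s+1},u_s^{-i})\,x_s^\top$ over the window $\lfloor t/2\rfloor\le s<t$. It is determined by $\mathcal F_t$ and $\theta^{-i}$.

Let $\bar\Xi$ be the corresponding average of $\mathbf{vec}(\bar x_s,\bar x_{s+1},K^{-i}\bar x_s)\,\bar x_s^\top$, and put $f=\|\bar\Xi-\Xi(\theta)\|$. Lemma 6 and the martingale property of $\sum_s w_s\bar x_s^\top$ give $\mathbb Ef^2\le C_0/t$.

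The two stacked vectors differ by at most $C_0\sqrt{b_s}$. The window average of $|\bar x_s|^2$ is at most $C_0(1+f)$. Let $b$ and $\bar w$ be the window averages of $b_s$ and $|w_s|^2$, and put $f'=f+|\bar w-n|$. Then $\mathbb Ef'^2\le C_0/t$, and Cauchy–Schwarz gives

$$\|\hat\Xi-\Xi(\theta)\|\le C_0\big(f'+\sqrt{b(1+f')}+b\big).$$

Considering separately the case $\max(f',b)>1$, we get

$$\min\{1,\|\hat\Xi-\Xi(\theta)\|^2\}\le C_0(f'^2+b).$$

Estimate $\theta^i$ by a measurable minimizer of $\|\Xi(\cdot,\theta^{-i})-\hat\Xi\|$ over the support of its prior. By (11), the squared error is at most $C_0(f'^2+b)$. By (8), the best estimate of $\theta^i$ from $(\mathcal F_t,\theta^{-i})$ is $\mathbb E[\theta^i\mid\mathcal F_t]$. Summing over $i$,

$$\mathbb E|\tilde\theta_t|^2\le\frac{C_0}{t}\Big(1+\sum_{\lfloor t/2\rfloor\le s<t}\mathbb Eb_s\Big).$$

Taking $t=T$ and using (10) gives the second claim. A given $s$ occurs only for $s<t\le2s+1$, and the sum of $1/t$ over that range is at most $1$. Summing over $t$ gives the first claim. ∎

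### C.3 An averaging lemma

Lemma 3 concerns the stationary covariance $\Sigma_0$, while a policy can choose when to signal according to the current state. The next lemma shows that this freedom has little value.

**Lemma 7.** *Fix $i,j$, and let $v_t=D_{t,j}^i\theta$. For every bilinear form $\mathfrak q$, with a constant depending on $\mathfrak q$,*

$$\Big|\sum_{t<T}\mathbb E\,\mathfrak q(v_tv_t^\top,\ x_tx_t^\top-\Sigma_0)\Big|\le C\epsilon Z .$$

*Proof.* By (8), $v_t$ lies in block $i$. Define

$$V_{t,l}=\mathbb E\big[\operatorname{Cov}(\theta^i\mid\mathcal F_t,\vartheta_{1:l}^i)\mid\mathcal F_t\big].$$

Then $\mathbb E[v_tv_t^\top\mid\mathcal F_t]=V_{t,j-1}-V_{t,j}$, and $x_t$ is $\mathcal F_t$-measurable. By polarization, it suffices to bound

$$\Big\|\sum_{t<T}\mathbb E\,\phi_t(x_tx_t^\top-\Sigma_0)\Big\|,\qquad\text{where }\phi_t=a^\top V_{t,l}a\text{ and }|a|=1 .$$

The process $\phi_t$ is an $\mathcal F_t$-supermartingale. It takes values in $[0,\sigma]$ with $\sigma=k\epsilon^2$, and $\sum_{t<T}\mathbb E\phi_t\le U$. Put $\psi_t=\mathbb E[2\sigma\phi_t-\phi_t^2]\ge0$. Then

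$$\mathbb E(\phi_{t+1}-\phi_t)^2=\mathbb E\phi_{t+1}^2-\mathbb E\phi_t^2+2\mathbb E[\phi_t(\phi_t-\phi_{t+1})]\le\psi_t-\psi_{t+1}.$$

Summation by parts gives

$$\sum_{t<T}(t+1)\,\mathbb E(\phi_{t+1}-\phi_t)^2\le\sum_{t<T}\psi_t\le2\sigma U.\tag{12}$$

Now split

$$x_tx_t^\top-\Sigma_0=(\Sigma(\theta)-\Sigma_0)+X_t+(x_tx_t^\top-\bar x_t\bar x_t^\top).$$

The first part contributes at most $C\epsilon U\le C\epsilon Z$.

For the second part, $\phi_t$ is $\mathcal G_t$-measurable, so Lemma 6 gives

$$\sum_{t<T}\mathbb E\phi_tX_t=\mathbb E[\phi_0Y_0-\phi_TY_T]+\sum_{t<T}\mathbb E(\phi_{t+1}-\phi_t)Y_{t+1}.$$

By Cauchy–Schwarz with weights $t+1$ and by (12), its norm is at most $C\sigma+C\sqrt{\sigma U\log T}\le C\epsilon Z$. Taking traces also shows that $\sum_{t<T}\mathbb E\phi_t|\bar x_t|^2\le CZ$.

For the third part,

$$\phi_t\|x_tx_t^\top-\bar x_t\bar x_t^\top\|\le\phi_t\big(b_t+b_t/\epsilon+\epsilon|\bar x_t|^2\big)\le C\epsilon b_t+\epsilon\phi_t|\bar x_t|^2 .$$

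By (10) and the preceding bound, its total expectation is at most $C\epsilon Z$. ∎

### C.4 Proof of Lemma 5

**Step 1: Orthogonality.** For fixed $t$, the $D_{t,j}^i$ are orthogonal projections in $L^2$ with mutually orthogonal ranges. For the same agent, they are martingale differences. For different agents, orthogonality follows from (8). Both statements also hold conditionally on $\mathcal F_t$.

Moreover, $D_{t,j}^i$ annihilates every function of $(\mathcal F_t,\theta^{-i})$. Hence

$$D_{t,j}^iu_t=E_iD_{t,j}^iu_t^i,\qquad D_{t,j}^i\theta\in\operatorname{span}(v_j^i,\dots,v_{k_i}^i),\qquad \sum_{i,j}D_{t,j}^i\theta=\tilde\theta_t .$$

Lemma 7 with $\mathfrak q(V,X)=\operatorname{tr}V\operatorname{tr}X$, together with Lemma 4, gives

$$\sum_{t<T}\mathbb E|\tilde\theta_t|^2|x_t|^2=\sum_{t<T}\sum_{i,j}\mathbb E|D_{t,j}^i\theta|^2|x_t|^2\le CZ.\tag{13}$$

**Step 2: Linearization.** Let $\bar\theta_t=\mathbb E[\theta\mid\mathcal F_t]$, and define

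$$e_t^\circ=u_t-K(\bar\theta_t)x_t-(\partial_{\tilde\theta_t}K)x_t,\qquad \mu_t^\circ=L(\bar\theta_t)x_t+(\partial_{\tilde\theta_t}L)x_t+B_0e_t^\circ .$$

Since $\mu_t=L(\theta)x_t+B(\theta)e_t$, Taylor's theorem gives

$$|e_t^\circ-e_t|+|\mu_t^\circ-\mu_t|\le C\epsilon\big(|\tilde\theta_t||x_t|+|e_t|\big).$$

By (13),

$$\sum_{t<T}\mathbb E\big(|e_t^\circ-e_t|^2+|\mu_t^\circ-\mu_t|^2\big)\le C\epsilon^2Z.\tag{14}$$

**Step 3: Comparing loss with signal.** Write $D=D_{t,j}^i$, $v=D\theta$ and $g=Du_t^i$. Then

$$De_t^\circ=E_ig-(\partial_vK)x_t,$$

$$D\mu_t^\circ=(\partial_vL)x_t+B_0De_t^\circ=(\partial_vA+(\partial_vB)K_0)x_t+B_0E_ig .$$

Definition (7) gives, pointwise,

$$|De_t^\circ|_{M_0}^2\ge c_j^i|D\mu_t^\circ|^2+q_j^i(v,x_t).$$

Take expectations and sum over $t,i,j$. Use Bessel's inequality on the left, and Lemmas 7 and 3 on the last term. The result is

$$\sum_{t<T}\mathbb E|e_t^\circ|_{M_0}^2\ge\sum_{i,j}c_j^i\sum_{t<T}\mathbb E|D_{t,j}^i\mu_t^\circ|^2-\eta U-C\epsilon Z .$$

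By (13) and (14), each sum of squares here is at most $CZ$. By (14) and Cauchy–Schwarz, replacing $e^\circ,\mu^\circ$ by $e,\mu$ changes each of them by at most $C\epsilon Z$. So does replacing $M_0$ by $M(\theta)$. ∎

## D Proof of Theorem 2

### Step 1: The regret of `TRACK`

**Lemma 8.** *For every $\theta_0\in\Theta$ and $\eta\in(0,1)$, there are inputs for `TRACK` with $\epsilon\le\eta$, and a constant $C'$, such that*

$$\mathbb E\sum_{t<T}c_t-TJ(\theta)\le(\Gamma(\theta_0)+\eta)\log T+C'(1+|x_0|^2)$$

*for all $\theta\in\mathcal B$, all initial states $x_0$, and all $T\ge1$.*

*Proof.* Choose the design and $\delta$ so that $g=\operatorname{tr}(\mathbf F^{-1}W)$ satisfies $(1+2\delta)g<\Gamma(\theta_0)+\eta$. Constants $C$ below may depend on these choices, but not on $\epsilon$, $\theta$, $x_0$ or $T$. Put

$$d_s=\theta-\hat\theta_s,\qquad a_s=t_s\,\mathbb E|d_s|_W^2,\qquad \Delta_s=\sum_{t=t_s}^{t_{s+1}-1}(\zeta_t\zeta_t^\top-\bar\Sigma_0).$$

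*State bounds.* Since $\theta,\hat\theta_s\in\mathcal B$, we have $x_{t+1}=L_0x_t+w_t+O(\epsilon|\zeta_t|)$. The matrix $L_0$ contracts $|\cdot|_{P_0}$. So for small $\epsilon$, some $\rho<1$, and all $t\ge t'$,

$$\mathbb E[|x_t|^4\mid\mathcal G_{t'}]^{1/4}\le C(1+\rho^{t-t'}|x_{t'}|).\tag{15}$$

Let $\bar x$ follow $\bar x_{t+1}=L_0\bar x_t+w_t$ from $\bar x_{t_s}=0$. Subtract the two recursions and use (15). After increasing $\rho<1$ if necessary,

$$\mathbb E[|x_t-\bar x_t|^4\mid\mathcal G_{t_s}]^{1/4}\le C(\epsilon+\rho^{t-t_s}|x_{t_s}|).$$

Lemma 6 and Cauchy–Schwarz now give

$$\mathbb E[\|\Delta_s\|^2\mid\mathcal G_{t_s}]\le C\big(r_s+\epsilon^2r_s^2+|x_{t_s}|^4\big).$$

Let $\tau=(\delta\epsilon)^{-2}+\log(1+|x_0|)/\log(1/\rho)$, and let $s_0$ be the first index with $t_s\ge\tau$. For $s\ge s_0$,

$$\mathbb E|x_{t_s}|^4\le C,\qquad \delta t_s\le r_s\le2\delta t_s\le t_s,\qquad \epsilon^2r_s^2\ge t_s .$$

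Since $d_s$ is bounded and $\mathcal G_{t_s}$-measurable, it follows that

$$\mathbb E\|\Delta_s\|^2\le C\epsilon^2r_s^2,\qquad \mathbb E\big[\|\Delta_s\|^2|d_s|^2\big]\le C\epsilon^2r_s^2\,\frac{a_s+1}{t_s}.\tag{16}$$

*Estimation error.* By Taylor's theorem, both relations in (4) hold with error $O(\epsilon|d_s||\zeta_t|)$ when $\Phi_j$ and $\Psi_j$ are evaluated at $\theta_0$. Hence

$$z_s=r_s\mathbf Fd_s+\chi_s+O\big((\|\Delta_s\|+\epsilon r_s)|d_s|\big),\qquad [\chi_s]_j=\sum_{t=t_s}^{t_{s+1}-1}\langle\Phi_j\zeta_t,w_t\rangle .$$

Here $\mathbb E[\chi_s\mid\mathcal G_{t_s}]=0$ and $\mathbb E\chi_s\chi_s^\top=r_s\mathbf F+O(\mathbb E\|\Delta_s\|)$. Projection onto the convex set $\mathcal B$ does not increase the $W$-distance to $\theta$. Therefore

$$t_{s+1}|d_{s+1}|_W\le|t_sd_s-\mathbf F^{-1}\chi_s|_W+C(\|\Delta_s\|+\epsilon r_s)|d_s| .$$

For $s\ge s_0$, Minkowski's inequality and (16) give

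$$\sqrt{t_{s+1}a_{s+1}}\le\sqrt{t_sa_s+r_s(g+C\epsilon)}+C\epsilon r_s\sqrt{(a_s+1)/t_s}.$$

Squaring, we obtain a constant $C_1$ with

$$t_{s+1}a_{s+1}\le t_sa_s+r_sg+C_1\epsilon r_s(a_s+1).$$

Take $C_1\epsilon\le1/2$, and set $a_*=(g+C_1\epsilon)/(1-C_1\epsilon)$. The last inequality becomes

$$a_{s+1}-a_*\le\Big(1-(1-C_1\epsilon)\frac{r_s}{t_{s+1}}\Big)(a_s-a_*).$$

As $r_s/t_{s+1}\ge\delta/2$ and $a_{s_0}\le C\tau$, we conclude that

$$a_s\le a_*+C\tau(1-\delta/4)^{s-s_0}\qquad(s\ge s_0).\tag{17}$$

*Loss.* The second relation in (4) and $\mathbf H\preceq W$ give

$$\sum_{t=t_s}^{t_{s+1}-1}|e_t|_{M(\theta)}^2\le r_s|d_s|_W^2+C(\|\Delta_s\|+\epsilon r_s)|d_s|^2 .$$

For $s\ge s_0$, (16) and Cauchy–Schwarz bound the expectation by

$$\frac{r_s}{t_s}\big(a_s+C\epsilon(a_s+1)\big).$$

Also $r_s/t_s\le(1+2\delta)\log(t_{s+1}/t_s)$. By (15), the loss before time $t_{s_0}$ is at most $C(\tau+|x_0|^2)$. Summing with (17), the total loss is at most

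$$(1+2\delta)(g+C\epsilon)\log(2T)+C(\tau+|x_0|^2).$$

Choose $\epsilon$ so that the leading coefficient is at most $\Gamma(\theta_0)+\eta$, and apply (2). ∎

### Step 2: The cost of `LOCATE`

Fix $\eta$. Lemma 8 assigns a radius to each center. By compactness, finitely many of the open balls with half these radii cover $\Theta$. Choose the partitions so that every product of cells has diameter below the smallest of these half-radii. Each product of cells then lies in one of the corresponding sets $\mathcal B$.

After `LOCATE`, the agents reset their clocks and run `TRACK` on the set assigned to the register. Unused labels are assigned arbitrarily. The length of `LOCATE` does not depend on $T$. Constants below may depend on $\eta$ and are uniform in $\theta$.

Let $\Omega_p$ be the event that $|w_t|\le h_p$ throughout pass $p$. Then $\mathbb P(\Omega_p^c)\le Ce^{-h_p^2/4}$. On $\Omega_p$, a correct bit is never flipped in pass $p$. A wrong bit is flipped at the latest when its owner uses the longest column of $BE_i$, because then $|x_{t+1}|\ge\alpha|x_t|+2h_p$.

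So on $\Omega_p$ the register is correct after pass $p$. In particular, for $p=2,3$, a nonzero input occurs in pass $p$ only on $F_p=\Omega_{p-1}^c\cup\Omega_p^c$. Iterating (1), every state and input of `LOCATE`, including the final state, has norm at most

$$C\big(\max_t|w_t|+h_1+h_2\mathbf 1_{F_2}+h_3\mathbf 1_{F_3}\big),\tag{18}$$

where the maximum is over the steps of `LOCATE`. Both $h_2^2e^{-h_1^2/4}$ and $h_3^2e^{-h_2^2/4}$ tend to zero. The second moment of (18) is therefore $O(\sqrt{\log T})$.

### Step 3: Combining the two parts

On $\Omega_3$, the chosen set contains $\theta$. The later noise is independent of `LOCATE`, so Lemma 8 applies conditionally on its history.

On $\Omega_3^c$, `TRACK` still satisfies $|u_t|\le C(1+|x_t|)$. Its expected cost from a state $x$ is thus at most $C^T(1+|x|^2)$. Since $\mathbb P(\Omega_3^c)\le Ce^{-T^2/4}$, (18) and Cauchy–Schwarz show that this event contributes $o(1)$.

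Hence, for all large $T$ and all $\theta\in\Theta$, the regret is at most

$$\Big(\eta+\max_{\theta'\in\Theta,\ |\theta'-\theta|\le\eta}\Gamma(\theta')\Big)\log T+C_\eta\sqrt{\log T}.$$

Let $\pi_T$ use $\eta=\eta_T$, where $\eta_T\to0$ slowly enough that this bound applies and $C_{\eta_T}=o(\sqrt{\log T})$. By upper semicontinuity, the maximum of $\Gamma$ over the closed $\eta$-neighborhood of a compact set $\mathcal U$ decreases to $\max_{\mathcal U}\Gamma$ as $\eta\to0$. This proves Theorem 2. ∎
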